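# Intervals for Differences in Gaussian Graphical Models with Proportional Diagonals: Coverage without Sparsity and Its Price

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional confidence intervals for the change of an edge between two Gaussian graphical models (GGMs) normally rely on an assumed sparsity level. We remove this assumption for networks whose precision matrices have proportional diagonals, as happens whenever the unchanged edges connect the nodes. We consider $p$ nodes, $n_1$ controls, $n_2\le\min(n_1,p)$ cases, and eigenvalues between known constants.

We construct intervals with finite-sample coverage for every such pair, sparse or not. If the control network has degree $s$ and the difference has degree $k$, both unknown, the expected length is at most of order
$$n_2^{-1/2}+k\log p/n_2+(s\log p+\sqrt p)/n_1 .$$
Truncated at one, this rate is optimal for $3\le s,k\le p^{1/2-\vartheta}$ with fixed $\vartheta>0$. When $n_1\ge12p$, the last term can be dropped and the networks may be dense. Without proportional diagonals, no number of controls gives a length below the order $\min(1,\sqrt p/n_2)$. We also find the optimal constant for each confidence limit when $p\gg n_2$, $n_1\gg n_2$ and the first term dominates. For an edge absent in the cases, the limits behave like the usual debiased limits computed from half as many cases.

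## 1 Introduction

A case–control study of brain connectivity fits a GGM to each group and asks which edges differ. Patients are hard to recruit, so there may be fewer observations from cases than there are brain regions. Belilovsky, Varoquaux and Blaschko [1] identified three features of this setting: the networks are well connected, few edges change, and controls are plentiful. Their debiased multi-task fused lasso gives intervals for differences of nodewise regression coefficients. It is tuned with two sparsity levels supplied by the user, and its guarantee assumes that they are right.

This dependence appears unavoidable. In regression with unknown design and noise level, the length of a valid interval is governed by the largest sparsity level it must cover, however sparse the truth is [2].

We show that the setting of [1] escapes this obstruction. Unchanged edges tie the residual variances of the cases to those of the controls, up to one common factor. That factor can be certified accurately because all nodes share it. Once the residual variances are known, the bias of any fitted model can be bounded from held-out data.

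We assume proportional diagonals and known eigenvalue bounds, and obtain three results.

- There are intervals that cover without any sparsity and shrink with the true sparsity levels.
- For sparsity levels polynomially below $\sqrt p$, their length has the optimal order, and knowing the sparsity of the difference would not improve it. When also $k\log p\le\sqrt{n_2}$, order $\sqrt{pn_2}$ controls are necessary and sufficient for length $O(n_2^{-1/2})$.
- When $p\gg n_2$ and the sampling noise of the cases dominates the other errors, each confidence limit comes arbitrarily close to the best possible local power.

Section 2 discusses earlier work. Section 3 constructs the intervals and Section 4 shows how far they can be improved. The appendices contain the proofs.

## 2 Background and Related Work

**Debiasing and network differences.** The debiased lasso [8, 17] and its versions for precision matrices [7] give root-$n$ intervals under sparsity. Ren et al. [16] found the minimax rate $n^{-1/2}+s\log p/n$ for one entry. Two-sample procedures assume sparse networks [19], or a sparse difference together with further structure such as a sparse inverse Hessian [9, 5]. In all of these, validity rests on sparsity.

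**Limits of adaptation.** Cai and Guo [2] showed that coverage over $\bar k$-sparse vectors, with $\bar k$ polynomially below $\sqrt p$ and $\bar k\log p\lesssim n$, forces length $\bar k\log p/n$ even at much sparser vectors. Xie and Huang [20] treat general linear functionals, and Meng and Li [12] give lower bounds for honest intervals in transfer learning. A known design covariance removes the obstruction in regression [2]. In a GGM, however, that covariance is part of the unknown network.

**Known noise levels.** The closest ideas come from settings with a known noise variance. It improves detection in regression [6], and it permits adaptive confidence *balls* in regression [14] and matrix completion [4]. We use the same principle, that excess residual variance measures estimation error. Here the variance has to be recovered from a second population, and the target is one edge at the parametric rate. To our knowledge, adaptive intervals for an edge, and the optimal constant, have not been obtained before.

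Several tools are borrowed. U-statistics for checking bias appear in [11], and for Frobenius distances in [3]. The lasso centered at a source estimate is standard in transfer learning [10]. Our priors with hidden neighbors adapt those of [16, 2].

## 3 Difference Intervals without Sparsity

**Notation.** Group $g=1$ (controls) and group $g=2$ (cases) provide $n_g$ independent draws from $N(0,\Sigma_g)$ on $\mathbb R^p$. Write $\Theta_g=\Sigma_g^{-1}$ and $L=\log p$. Throughout, $n_2\le\min(n_1,p)$ and $n_2$ exceeds a sufficiently large constant.

The coefficient of node $j$ in the regression of node $i$ on the others is $\beta_{g,i}^j=-\Theta_{g,ij}/\Theta_{g,ii}$. As in [1], we fix nodes $a\ne b$ and study $\psi=\beta_{1,a}^b-\beta_{2,a}^b$. It can be written as
$$\psi=\nu\rho-\omega,\qquad \rho=\frac{\Theta_{2,ab}}{\sqrt{\Theta_{2,aa}\Theta_{2,bb}}},\quad \nu=\sqrt{\frac{\Theta_{2,bb}}{\Theta_{2,aa}}},\quad \omega=\frac{\Theta_{1,ab}}{\Theta_{1,aa}} .$$

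Fix a known $\kappa\ge4$ and define three classes of pairs $(\Theta_1,\Theta_2)$.

- $\mathcal A$ contains all pairs with eigenvalues in $[1/\kappa,\kappa]$.
- $\mathcal H\subset\mathcal A$ contains the pairs with $\operatorname{diag}\Theta_2=c\operatorname{diag}\Theta_1$ for some unknown $c>0$. For these we put $D=\Theta_1-\Theta_2/c$.
- $\mathcal H(s,k)\subset\mathcal H$, for $s,k\ge1$, contains the pairs in which each column of $\Theta_1$ has at most $s$ nonzero entries and each column of $D$ has at most $k$.

On $\mathcal H$ we have $\beta_{1,i}^j-\beta_{2,i}^j=-D_{ij}/\Theta_{1,ii}$, so $k$ is the difference sparsity of [1]. Note that $\mathcal H=\mathcal H(p,p)$.

Deleting edges from a common precision matrix, as in the simulations of [1], leaves the diagonals equal. More generally, call an edge $\{i,j\}$ *unchanged* if $\Theta_{1,ij}\ne0$ and both of its regression coefficients agree across the groups.

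**Proposition 1.** *If the unchanged edges connect all nodes, the diagonals of $\Theta_1$ and $\Theta_2$ are proportional.*

Indeed, on an unchanged edge both $\Theta_{2,ii}/\Theta_{1,ii}$ and $\Theta_{2,jj}/\Theta_{1,jj}$ equal $\Theta_{2,ij}/\Theta_{1,ij}$. One unchanged spanning tree is therefore enough.

### 3.1 Turning Bias into a One-Sided Error

Let $v_\pm=e_a/\sqrt{\Theta_{2,aa}}\pm e_b/\sqrt{\Theta_{2,bb}}$. Since $v_\pm^T\Theta_2v_\pm=2(1\pm\rho)$, every vector $m$ satisfies
$$v_\pm^Tm-\tfrac12m^T\Sigma_2m=1\pm\rho-\tfrac12(m-\Theta_2v_\pm)^T\Sigma_2(m-\Theta_2v_\pm).\tag{1}$$
A poor choice of $m$ can only lower the left side. The two signs thus bound $\rho$ from both sides, and $m^T\Sigma_2m$ has an exact $\chi^2$ confidence bound.

It remains to certify $v_\pm$, $\nu$ and $\omega$. On $\mathcal H$ we have $\Theta_{2,jj}=\Theta_{1,jj}\operatorname{tr}\Theta_2/\operatorname{tr}\Theta_1$, so these are functions of
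$$\xi=\big(\Theta_{1,aa},\ \Theta_{1,bb},\ \Theta_{1,ab},\ \operatorname{tr}\Theta_1/p,\ \operatorname{tr}\Theta_2/p\big).$$
They are bounded and Lipschitz on the box where $\xi_3\in[-\kappa,\kappa]$ and the other coordinates lie in $[1/\kappa,\kappa]$.

The cases enter $\xi$ only through an average over nodes. This is the source of the gain. The squared error of one fitted column can be checked to accuracy $\sqrt p/n_g$, whereas its average over all columns can be checked to accuracy $1/n_g$.

Fix $\alpha\in(0,1/4]$, $\alpha'\in(0,\alpha/2)$ and $\pi\in(0,1/2]$. The constants $C,c_0,K_0,K$ depend only on these, on $\kappa$, and on $\vartheta$ where it appears. The values of $C$ and $c_0$ may change from line to line.

Split the controls into four folds of size $\lfloor n_1/4\rfloor$. Split the cases into $\lceil\pi n_2\rceil$ pilot observations and $N$ held-out observations. We use three operations.

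- For a data matrix $X$ with $n$ rows, $\mathrm{Fit}(w,j)$ returns
$$\hat d\in\arg\min_{d:\,d_j=0}\frac{\|X(w-d)\|^2}{2n}+\lambda\|d\|_1,\qquad \hat\gamma=\frac{e_j^TX^TX(w-\hat d)}{n},$$
where $\lambda=K_0\sqrt{L/n}$ and $\hat\gamma$ is clipped to $[\kappa^{-2},\kappa^2]$.
- The map $\Pi$ truncates singular values at $\kappa^3$, separately in the block of columns $\{a,b\}$ and in the block of the remaining columns.
- If $n_1\ge12p$, then $\tilde\Theta^{(i)}=(n-p-1)(X^TX)^{-1}$ is computed from control fold $i$.

The procedure has a *sparse version*, defined for all $n_1$, and a *dense version*, defined for $n_1\ge12p$.

**Algorithm 1: Pilot Networks**

1. In the sparse version, run $\mathrm{Fit}(e_j,j)$ on control fold 1 and set $M^0e_j=(e_j-\hat d)/\hat\gamma$ for each $j$. Put $M_1'=M_1''=\Pi M^0$. In the dense version, put $(M^0,M_1',M_1'')=(\tilde\Theta^{(1)},\tilde\Theta^{(2)},\tilde\Theta^{(3)})$.
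2. Run $\mathrm{Fit}(M^0e_j,j)$ on the pilot cases for each $j$. Let $\hat D$ have the resulting columns $\hat d$, and let $\hat c=1/\hat\gamma$ from the run with $j=a$.
3. Put $M_2'=\hat c(M_1'-\Pi\hat D)$ and $M_2''=\hat c(M_1''-\Pi\hat D)$.
4. Define $v^0_\pm$ like $v_\pm$, with $\Theta_{2,jj}$ replaced by $\hat cM^0_{jj}$ clipped to $[1/\kappa,\kappa]$. Put
$$\bar m_\pm=\tfrac12(M_2'+M_2'')v^0_\pm,\qquad \tilde m_\pm=\tfrac12(M_2'-M_2'')v_\pm^0 .$$

**Algorithm 2: Confidence Limits**

1. Let $S_g',S_g''$ be the second-moment matrices of the two halves of control fold 4 ($g=1$) or of the held-out cases ($g=2$). For a set $J$ of columns, put
$$Y_g'=S_g'M_g'-I,\qquad Y_g''=S_g''M_g''-I,$$
$$T_g=M_g''-M_g''^{\,T}Y_g',\qquad U_{g,J}=\frac1{|J|}\sum_{j\in J}\langle Y_g'e_j,Y_g''e_j\rangle .$$
2. Form $\hat\xi$ by substituting $T_g$ for $\Theta_g$ and clipping to the box. This gives $\hat v_\pm,\hat\nu,\hat\omega$. Put $U=|U_{1,\{a,b\}}|+|U_{1,[p]}|+|U_{2,[p]}|$.
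3. Let $X$ contain the held-out cases, and let $q$ be the lower $\alpha'$ quantile of $\chi^2_N$. Compute the following and clip it to $[0,2]$:
$$\ell_\pm=\hat v_\pm^T\bar m_\pm-\frac{\|X\bar m_\pm\|^2}{2q}+\frac{\|X\tilde m_\pm\|^2}{2N}.$$
4. Let $\delta=n_1^{-1/2}+\sqrt p/n_1+1/n_2$, adding $p/(n_1\sqrt{n_2})$ in the dense version. Return the following limits, clipped to $[-2\kappa,2\kappa]$:
$$\underline\psi=\hat\nu(\ell_+-1)-\hat\omega-K(U+\delta),\qquad \overline\psi=\hat\nu(1-\ell_-)-\hat\omega+K(U+\delta).$$

Neither algorithm uses $s$ or $k$. The interval is empty if the limits cross.

### 3.2 Coverage and Length

Let $z_x$ be the upper $x$ quantile of $N(0,1)$, and define
$$\epsilon=\frac{kL}{n_2}+\frac1{\sqrt{n_1}}+\begin{cases}(sL+\sqrt p)/n_1&\text{in the sparse version,}\\ p/(n_1\sqrt{n_2})&\text{in the dense version.}\end{cases}$$

**Proposition 2.** *For sufficiently large $K_0$ and $K$, both versions have the following properties.*

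*(a) On all of $\mathcal H$, $P(\underline\psi>\psi)\le\alpha/2$ and $P(\overline\psi<\psi)\le\alpha/2$.*

*(b) On every $\mathcal H(s,k)$, the expected length is at most $C\min(1,n_2^{-1/2}+\epsilon)$.*

*(c) Along any sequence of pairs in $\mathcal H(s,k)$ with $n_2\to\infty$ and $\sqrt{n_2}\,\epsilon\to0$, each of*
$$\frac{\sqrt N(\psi-\underline\psi)}{\sqrt2\,\nu(1+\rho)}\qquad\text{and}\qquad\frac{\sqrt N(\overline\psi-\psi)}{\sqrt2\,\nu(1-\rho)}$$
*converges in law to $N(z_{\alpha'},1)$.*

*(d) The sparse version has two variants. The first is given $s$, covers on $\mathcal H(s,p)$, and satisfies (b) for that $s$ with $\sqrt p/n_1$ removed from $\epsilon$. The second covers on $\mathcal A$ and satisfies (b) with $\sqrt p/n_2$ added to $\epsilon$.*

The proof is in Appendix A. For $n_1\ge12p$, part (b) gives length $O(n_2^{-1/2}+kL/n_2)$ however dense the networks are.

## 4 Lower Bounds

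### 4.1 Rates and the Number of Controls

**Proposition 3.** *Fix $\vartheta\in(0,1/2)$ and let $3\le s,k\le p^{1/2-\vartheta}$. Consider any interval for $\psi$ with coverage at least $1-\alpha$ on a class $\mathcal C$.*

*(a) If $\mathcal C=\mathcal H(p,k)$, its expected length at some pair in $\mathcal H(2,k)$ is at least*
$$c_0\min\Big(1,\ \frac1{\sqrt{n_2}}+\frac{kL}{n_2}+\frac{\sqrt p}{n_1}\Big).$$

*(b) If $\mathcal C=\mathcal H(s,k)$, the same holds with $sL$ in place of $\sqrt p$.*

*(c) If $\mathcal C=\mathcal A$, its expected length at $\Theta_1=\Theta_2=I$ is at least $c_0\min(1,\sqrt p/n_2)$. This remains true if $\Theta_1$ is known and only the diagonal entries at $a$ and $b$ may differ between the two diagonals.*

In this range of $s$ and $k$, Propositions 2 and 3 determine the optimal worst-case expected length on $\mathcal H(s,k)$. Each entry below holds up to constants, after truncation at one.

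| Coverage required on | Optimal length |
|---|---|
| $\mathcal H(s,k)$ or $\mathcal H(s,p)$ | $n_2^{-1/2}+kL/n_2+sL/n_1$ |
| $\mathcal H(p,k)$ or $\mathcal H$ | $n_2^{-1/2}+kL/n_2+\sqrt p/n_1$ |
| $\mathcal A$ | $\sqrt p/n_2$ |

The two sparsity levels used in [1] thus play different roles. Knowing $k$ does not improve the rate. Knowing $s$ only changes how many controls are needed. For $kL\le\sqrt{n_2}$, length $O(n_2^{-1/2})$ is attainable exactly when $n_1\gtrsim sL\sqrt{n_2}$ if $s$ is known, and exactly when $n_1\gtrsim\sqrt{pn_2}$ if it is not.

Part (a) also shows that the dense version has the optimal rate for these $k$.

### 4.2 The Optimal Constant

**Proposition 4.** *Let $n_2\to\infty$ and $p/n_2\to\infty$. Take any sequence of pairs in $\mathcal H$ for which $\Theta_2$ has eigenvalues in $[2/\kappa,\kappa/2]$. Let $\underline\psi^*$ be any statistic with $P(\underline\psi^*>\psi)\le\alpha/2$ throughout $\mathcal H$; it may even use $\Theta_1$. Then for every fixed $h>0$,*
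$$P\Big(\underline\psi^*>\psi-\frac h{\sqrt{n_2}}\Big)\le\Phi\Big(\frac h{\sqrt2\,\nu(1+\rho)}-z_{\alpha/2}\Big)+o(1).$$
*The corresponding bound for upper limits has $1-\rho$ in place of $1+\rho$.*

Under the conditions of Proposition 2(c), our limits attain this expression with $h\sqrt{1-\pi}$ in place of $h$ and $z_{\alpha'}$ in place of $z_{\alpha/2}$. They come arbitrarily close to the bound as $\pi\downarrow0$ and $\alpha'\uparrow\alpha/2$.

For comparison, the usual debiased coefficient [17] has asymptotic standard deviation $\nu\sqrt{(1-\rho^2)/n_2}$. At $\rho=0$, limits that are valid without sparsity therefore need asymptotically twice as many cases to match it.

## 5 Conclusions

For networks with proportional diagonals and bounded spectra, sparsity governs the length of an edge interval but is not needed for its coverage. We determined the optimal length for sparsity levels polynomially below $\sqrt p$, and for dense networks with such sparse differences when $n_1\ge12p$. We also determined the optimal constant of each limit in the parametric regime with $p\gg n_2$.

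We have not shown that the term $sL/n_1$ is necessary when $sL\gg\sqrt p$ and $n_1<12p$, nor that $kL/n_2$ is necessary for larger $k$. The constant $K$ is conservative, and we have not evaluated the intervals numerically.

## A Analysis of the Confidence Limits

Let $\mathcal F$ be generated by control fold 1 and the pilot cases. Put $M_1=\Pi M^0$ in the sparse version and $M_1=\Theta_1$ in the dense version, and let $M_2=\hat c(M_1-\Pi\hat D)$. Given $\mathcal F$, the matrices $M_g',M_g'',S_g',S_g''$ are independent, with means $M_g,M_g,\Sigma_g,\Sigma_g$. We always have $\|M_g\|_{op}\le C$.

**Lemma 1.** *Let $X$ have $n$ independent $N(0,\Sigma)$ rows, with the spectrum of $\Sigma$ in $[1/\kappa,\kappa]$. Fix $C_1$ and a vector $w=\gamma\Sigma^{-1}e_j+d+f$, where $\gamma\in[\kappa^{-2},\kappa^2]$, $d_j=0$, $\|d\|_0\le k$ and $\|f\|\le C_1$. Suppose that $\|\Sigma f\|\le\eta$ or $\|\Sigma f\|_\infty\le C_1\sqrt{L/n}$. If $K_0$ is large enough given $C_1$, and $\eta^2+kL/n\le c_0$, then with probability at least $1-Cp^{-3}$ the output of $\mathrm{Fit}(w,j)$ satisfies*
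$$\|\hat d-d\|^2+(\hat\gamma-\gamma)^2\le C(\eta^2+kL/n).$$

*Proof.* Let $S=X^TX/n$ and $x=\hat d-d$. By Bernstein's inequality, with the stated probability,
$$S_{jj}\le2\kappa,\qquad S(w-d)=\gamma e_j+\Sigma f+\zeta,\qquad\|\zeta\|_\infty\le C\sqrt{L/n},$$
where this $C$ does not depend on $K_0$. Since $x_j=0$, we get $x^TS(w-d)\le\eta\|x\|+\frac\lambda2\|x\|_1$. Also $\|d\|_1-\|\hat d\|_1\le2\sqrt k\|x\|-\|x\|_1$. Comparing the objective at $\hat d$ and at $d$ gives
$$x^TSx+\lambda\|x\|_1\le\tau\|x\|,\qquad\tau=2\eta+4\lambda\sqrt k .$$

By [15, Theorem 1], with probability at least $1-Ce^{-n/C}$, all vectors $x$ satisfy
$$\sqrt{x^TSx}\ge\tfrac14\|\Sigma^{1/2}x\|-9\sqrt{\kappa L/n}\,\|x\|_1 .$$
The exceptional probability is at most $Cp^{-3}$ because $L/n\le c_0$. For small $\tau$ the two displays give $x^TSx\ge\|x\|^2/C$. Hence $\|x\|\le C\tau$ and $x^TSx\le C\tau^2$. Finally,
$$|\hat\gamma-\gamma|\le|(\Sigma f+\zeta)_j|+\sqrt{S_{jj}\,x^TSx}\le C\tau.\qquad\square$$

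Define the pilot error
$$\mathcal E_g=\sum_{j\in\{a,b\}}\|(M_g-\Theta_g)e_j\|^2+\frac1p\|M_g-\Theta_g\|_F^2 .$$

**Lemma 2.** *On $\mathcal H(s,k)$, $E[\mathcal E_1+\mathcal E_2+\|v^0_\pm-v_\pm\|^2]\le C\epsilon$. In the sparse version, also $E\mathcal E_1\le C(sL/n_1+p^{-2})$ on $\mathcal H(s,p)$.*

*Proof.* These variables are bounded and $p^{-2}\le\epsilon$. We may therefore assume that the claimed bounds are small and ignore events of probability $Cp^{-2}$. Both $\Theta_1$ and $D$ have operator norm at most $\kappa^3$. So $\Pi$, a projection onto a convex set in each block, does not increase either block's Frobenius distance to them. Write $f_j=(M^0-\Theta_1)e_j$.

In the sparse version, apply Lemma 1 to the controls with $w=e_j$, $\gamma=1/\Theta_{1,jj}$ and $f=0$. It gives $\max_j\|f_j\|^2\le CsL/n_1$, which proves the second claim. Put $\eta^2=C\kappa^2sL/n_1$.

In the dense version, $\mathcal E_1=0$ and each fold has $n\ge3p$ rows. For fixed $x\neq0$, [13, Theorem 3.2.12] gives
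$$(n-p-1)\,\frac{x^T\Theta_1x}{x^TM^0x}\sim\chi^2_{n-p+1}.$$
Polarization and a union bound yield $\max_j(\|f_j\|_\infty+\|\Sigma_2f_j\|_\infty)\le C_1\sqrt{L/n_1}$. The standard bound on the least singular value of a Gaussian matrix gives $\max_j\|f_j\|\le C_1$. Here $C_1$ depends only on $\kappa$. Put $\eta=0$.

In both versions $M^0e_j=c^{-1}\Theta_2e_j+De_j+f_j$. Apply Lemma 1 to the pilot cases, conditionally on $M^0$:
$$\max_j\|(\hat D-D)e_j\|^2+(\hat c-c)^2\le C(\eta^2+kL/n_2)\le C\epsilon .$$
The bound on $\mathcal E_2$ follows from
$$M_2-\Theta_2=\hat c\,[(M_1-\Theta_1)-(\Pi\hat D-D)]+(\hat c-c)\Theta_2/c .$$
Also $(\hat cM^0_{jj}-\Theta_{2,jj})^2\le C\epsilon$, which bounds $\|v^0_\pm-v_\pm\|^2$. $\square$

Let $Y_g=\Sigma_gM_g-I=\Sigma_g(M_g-\Theta_g)$ and $y_{g,J}=|J|^{-1}\sum_{j\in J}\|Y_ge_j\|^2$. Put
$$y=y_{1,\{a,b\}}+y_{1,[p]}+y_{2,[p]}\le\kappa^2(\mathcal E_1+\mathcal E_2).$$
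The next lemma uses no sparsity.

**Lemma 3.** *On $\mathcal A$, $\|\hat\xi-\xi\|_\infty\le2\kappa y+\Lambda$ for a variable $\Lambda\ge0$ with $E\Lambda\le C\delta$. Moreover $EU\le C(Ey+\delta)$. For each $\alpha_0>0$ there is a constant $C'$ with $P(y>2U+C'\delta)\le\alpha_0$.*

*Proof.* Condition on $\mathcal F$. Say that a random array $Z$ has *noise level* $\sigma^2$ if $\operatorname{Var}\langle A,Z\rangle\le\sigma^2\|A\|_F^2$ for all $A$. Two independent such arrays with $r$ entries satisfy
$$\operatorname{Var}\langle Z',Z''\rangle\le\sigma^2(\|EZ'\|_F^2+\|EZ''\|_F^2)+r\sigma^4.\tag{2}$$

The matrices $S_g',S_g''$ have noise level $C/n_g$. In the sparse version $M_g',M_g''$ are constant. In the dense version, the inverse Wishart covariance formula [18] gives, with $\Theta=\Theta_1$,
$$\operatorname{Var}\langle A,\tilde\Theta^{(i)}\rangle=\frac{2(\operatorname{tr}A\Theta)^2+(n-p-1)\operatorname{tr}(A\Theta A^T\Theta+A\Theta A\Theta)}{(n-p)(n-p-3)}\le\frac{C\|A\|_F^2}{n_1}.$$
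So $M_g',M_g''$ have noise level $C/n_1\le C/p$ in that version. Summing over entries, in both versions $E\|M_g'A\|_F^2\le C\|A\|_F^2$, and likewise for $M_g''$.

Given $M_g'$, the variable $\langle A,S_g'M_g'\rangle$ has mean $\langle\Sigma_gA,M_g'\rangle$ and variance at most $C\|M_g'A^T\|_F^2/n_g$. Thus $Y_g'$ has mean $Y_g$ and noise level $C/n_g$. The same holds for the independent matrix $Y_g''$.

Given $M_g''$, the variable $\langle A,T_g\rangle$ has mean $\langle A-Y_gA^T,M_g''\rangle$ and variance at most $C\|M_g''A\|_F^2/n_g$. Thus $T_g$ has noise level $C/n_g$ and mean
$$M_g-M_g^TY_g=\Theta_g-Y_g^T\Theta_gY_g .$$
Before clipping, each coordinate of $\hat\xi$ therefore has bias at most $2\kappa y$. The first four have standard deviation at most $C/\sqrt{n_1}$, and the last at most $C/\sqrt{pn_2}\le C/n_2$. This proves the first claim.

Put $\delta_{g,J}=\sqrt{p/|J|}/n_g$, which is at most $\delta$ for the three terms of $U$. The statistic $U_{g,J}$ has mean $y_{g,J}$, and by (2) its variance is at most $C(y_{g,J}\delta_{g,J}+\delta_{g,J}^2)$. This bounds $EU$. By Chebyshev's inequality and the arithmetic–geometric mean inequality,
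$$|U_{g,J}-y_{g,J}|\le y_{g,J}/2+C'\delta_{g,J}/6$$
with probability at least $1-\alpha_0/3$. Summing over the three terms proves the last claim. $\square$

**Proof of Proposition 2.** Fix a sign and drop it from the vectors. Let $m=M_2v^0$, $m'=M_2'v^0$, $m''=M_2''v^0$ and $V=\bar m^T\Sigma_2\bar m$. Since $\bar m$ is independent of $X$, we can write $\|X\bar m\|^2=V\chi$, with $\chi\sim\chi^2_N$ independent of $V$.

Use (1) and the identity $V-\tilde m^T\Sigma_2\tilde m=m'^T\Sigma_2m''$. Before clipping,
$$\ell_\pm=1\pm\rho-G-\frac V2\Big(\frac\chi q-1\Big)+(\hat v-v)^Tm+W,\tag{3}$$
where $G=\frac12(m-\Theta_2v)^T\Sigma_2(m-\Theta_2v)\ge0$ and
$$W=\hat v^T(\bar m-m)-\tfrac12(m'^T\Sigma_2m''-m^T\Sigma_2m)+\tfrac12\big(\|X\tilde m\|^2/N-\tilde m^T\Sigma_2\tilde m\big).$$

In the sparse version $W=0$. In the dense version we bound the mean absolute value of each term.

- The first is at most $C/\sqrt{n_1}$, since $\hat v$ is bounded and supported on $\{a,b\}$.
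- The second is at most $C(n_1^{-1/2}+\sqrt p/n_1)$, by (2).
- The third is at most $CE\|\tilde m\|^2/\sqrt N\le Cp/(n_1\sqrt N)$.

So $E|W|\le C\delta$ in both versions. Put $\Omega=\|\hat\xi-\xi\|_\infty+|W|$.

*(a)* The event $\chi\ge q$ has probability $1-\alpha'$. On it, (3) gives $\ell_+\le1+\rho+C\Omega$, and this survives clipping. Hence
$$\hat\nu(\ell_+-1)-\hat\omega\le\psi+C\Omega .$$
By Lemma 3 and Markov's inequality, for large $K$ we have $C\Omega\le K(U+\delta)$ outside an event of probability $\alpha/2-\alpha'$. The final clipping is harmless because $|\psi|\le2\kappa$. The upper limit is treated in the same way, using $\ell_-$.

*(b)* On $\mathcal H(s,k)$, Lemmas 2 and 3 give
$$E[G+\Omega+U]+\delta\le C\epsilon.\tag{4}$$
Also $EV\le C$ and $E|\chi/q-1|\le C/\sqrt N$. By (3), each limit has mean distance at most $C(n_2^{-1/2}+\epsilon)$ from $\psi$. The length never exceeds $4\kappa$.

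*(c)* The terms in (4) are $o_P(n_2^{-1/2})$. In the dense version the hypothesis forces $p/n_1\to0$, so $\|\bar m-m\|\to0$ in probability in both versions. Hence $V=2(1\pm\rho)+o_P(1)$. Moreover $\sqrt{N/2}\,(\chi/q-1)$ converges in law to $N(z_{\alpha'},1)$. Since $|\rho|\le1-\kappa^{-2}$ and $|\psi|\le2\kappa(1-\kappa^{-2})$, the clipping of $\ell_\pm$ and of the limits is inactive with probability tending to one. The claim follows from (3).

*(d)* If $s$ is given, replace $|U_{1,\{a,b\}}|+\sqrt p/n_1$ by $sL/n_1$ in $U+\delta$. The removed terms served only to bound $y_{1,\{a,b\}}$. That bound now follows from the second claim of Lemma 2 and Markov's inequality.

For coverage on $\mathcal A$, append $\Theta_{2,aa}$ and $\Theta_{2,bb}$ to $\xi$ and compute $v_\pm$ and $\nu$ from them. Add $|U_{2,\{a,b\}}|$ to $U$, $y_{2,\{a,b\}}$ to $y$, and $\sqrt p/n_2$ to $\delta$. Since $n_2^{-1/2}\le\sqrt p/n_2$, the proofs of Lemma 3, (a) and (b) apply with four terms in place of three. $\square$

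## B Analysis of the Lower Bounds

**Hidden neighbors.** Group the nodes other than $a,b$ into $r=\lfloor(p-2)/2\rfloor$ pairs $\zeta_1,\dots,\zeta_r$. A leftover node is independent $N(0,1)$. For a unit vector $u\in\mathbb R^r$ and $2\times2$ matrices $P_g,\Gamma_g,B_g$, generate group $g$ by
$$w=(x_a,x_b)\sim N(0,P_g^{-1}),\qquad \zeta_j\mid w\sim N(u_j\Gamma_gB_gw,\ \Gamma_g)\ \text{ independently}.$$
The precision matrix has blocks $P_g+B_g^T\Gamma_gB_g$ at $(w,w)$, $-u_jB_g$ at $(\zeta_j,w)$, and $\Gamma_g^{-1}$ at $(\zeta_j,\zeta_j)$. We keep the eigenvalues of $P_g$ and $\Gamma_g$ in $[1/2,2]$, so the pair lies in $\mathcal A$ when the $B_g$ are small.

Draw one $u$ for both groups, with $k'$ entries equal to $\pm1/\sqrt{k'}$ and the rest zero. Positions and signs are uniform.

**Lemma 4.** *Let $\mathcal B=\sum_gn_g\|B_g\|_F^2$. Suppose either that $k'=r$ and $\mathcal B\le c_0\sqrt p$, or that $k'\le p^{1/2-\vartheta}$ and $\mathcal B\le c_0k'L$. Then the mixture law of the data is within total variation $1/8$ of the law with $B_1=B_2=0$.*

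*Proof.* The observations of $w$ have the same law in both models, so condition on them. Let $Q$ be the sum of $w^TB_g^T\Gamma_gB_gw$ over all observations. Since $EQ\le4\mathcal B$, we have $Q\le64\mathcal B$ with probability at least $15/16$.

Let $u'$ be an independent copy of $u$, and let $H$ be the size of their common support. The conditional second moment of the likelihood ratio is
$$Ee^{Q\langle u,u'\rangle}=E\cosh(Q/k')^H\le\exp\Big(\frac{k'^2}r\big(\cosh(Q/k')-1\big)\Big).$$
The inequality holds because a hypergeometric variable is dominated by the corresponding binomial in convex order.

For small $c_0$ and $Q\le64\mathcal B$, the exponent is at most $Q^2/r\le Cc_0^2$ in the first case and at most $Cp^{-\vartheta}$ in the second. The conditional total variation is then at most $1/16$. $\square$

**Proof of Proposition 3.** Suppose two priors on $\mathcal C$ have constant targets $\psi_0$ and $\psi_1$, and their mixtures are within total variation $1/4$. Under the first prior, the interval contains both values with probability at least $1-2\alpha-1/4\ge1/4$. Its expected length is then at least $|\psi_1-\psi_0|/4$ at some pair in the support of that prior. It suffices to give one comparison for each term. Unless stated otherwise, $P_g=\Gamma_g=I$ and $B_g=0$.

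*The term $n_2^{-1/2}$.* Take $\Theta_1=I$, and compare $\Theta_2=I$ with $\Theta_2=I+\tau(e_ae_b^T+e_be_a^T)$, where $\tau=c_0/\sqrt{n_2}$. The Kullback–Leibler divergence is at most $Cn_2\tau^2$, and the targets differ by $\tau$.

*The term $kL/n_2$.* Take $k'=k-1$, $\tau=c_0\min(1,kL/n_2)$ and
$$P_2=(1-\tau)I,\qquad B_2=\sqrt\tau\begin{pmatrix}1&\pm1\\0&0\end{pmatrix}.$$
Both signs give unit diagonals and pairs in $\mathcal H(1,k)$, with $\psi=\pm\tau$. By Lemma 4, both mixtures are within $1/8$ of the same law.

*The terms $\sqrt p/n_1$ and $sL/n_1$.* Let $\Gamma_1$ and $\Gamma_2$ have unit diagonal, with off-diagonal entries $-1/2$ and $1/2$ respectively. With $B_1=B_2=0$, the pair is in $\mathcal H(2,1)$ and $\psi=0$. With $B_1=B_2=\sqrt\tau I$, the diagonals still agree, and the networks differ only at $\{a,b\}$ and inside each $\zeta_j$. This pair is in $\mathcal H(k'+2,1)$ and has $\psi=\tau/(1+\tau)$.

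For (a), apply Lemma 4 with $k'=r$ and $\tau=c_0\min(1,\sqrt p/n_1)$. For (b), apply it with $k'=s-2$ and $\tau=c_0\min(1,sL/n_1)$.

*Part (c).* Take $k'=r$ and $\tau=c_0\min(1,\sqrt p/n_2)$. Compare $B_2=0$ with $B_2=\sqrt\tau\left(\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right)$. Here $\Theta_1=I$, the only diagonal entries that change are at $a$ and $b$, and the targets are $0$ and $\tau/(1+\tau)$. Lemma 4 applies. $\square$

**Proof of Proposition 4.** We make one visible rank-one change to $\Theta_2$, and then restore the diagonal by a change that the data cannot detect. Write $n=n_2$ and $\Theta=\Theta_2$, and put
$$m=\Theta v_+,\qquad t=\frac h{2\nu(1+\rho)^2\sqrt n},\qquad\Theta^0=\Theta-t\,mm^T .$$
Then $m_j=(1+\rho)\sqrt{\Theta_{jj}}$ for $j=a,b$. Let $\check m$ be $m$ with the sign of coordinate $b$ reversed.

*The alternatives.* Consider the subspace of vectors $u$ with $\check m^Tu=(\Theta^0u)_a=(\Theta^0u)_b=0$. Its dimension is at least $p-3$. Give it the inner product defined by $\Theta^0$, and draw $u$ uniformly from its sphere of radius $\sqrt t$. With $f=\Theta^0u$, define
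$$\Theta^u=(I-\check mu^T)\Theta^0(I-u\check m^T)=\Theta^0-\check mf^T-f\check m^T+t\,\check m\check m^T,$$
$$\bar\Theta^u=\Theta^u+2\operatorname{diag}(\check m_1f_1,\dots,\check m_pf_p).$$

The matrix $\bar\Theta^u$ has the same diagonal as $\Theta$, and $\|\bar\Theta^u-\Theta\|_{op}\le C\sqrt t$. Hence $(\Theta_1,\bar\Theta^u)\in\mathcal H$ for large $n$. Since $\bar\Theta^u_{ab}=\Theta_{ab}-2tm_am_b$, the target of this pair is
$$\psi-2t\nu(1+\rho)^2=\psi-h/\sqrt n .$$
The event $\mathcal R=\{\underline\psi^*>\psi-h/\sqrt n\}$ therefore has probability at most $\alpha/2$ under each $\bar\Theta^u$.

*The mixture is close to $\Theta^0$.* We have $Ef_j^2\le t\,\Theta^0_{jj}/(p-3)$. The average Kullback–Leibler divergence between samples from $\bar\Theta^u$ and from $\Theta^u$ is thus at most
$$Cn\,E\|\bar\Theta^u-\Theta^u\|_F^2\le Cnt/p\to0 .$$

Since $\check m^Tu=0$, we have $\det\Theta^u=\det\Theta^0$. The likelihood ratio of $\Theta^u$ to $\Theta^0$ is
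$$\exp\Big(\sum_iw_if^Tx_i-tQ/2\Big),\qquad w_i=\check m^Tx_i,\quad Q=\sum_iw_i^2 .$$
Under $\Theta^0$, the variables $f^Tx_i$, as $u$ ranges over the subspace, are jointly independent of $w_i$. Given the $w_i$, the mixture likelihood ratio therefore has mean one and second moment
$$E_{u,u'}\exp(Q\,u^T\Theta^0u')\le\exp\Big(\frac{Q^2t^2}{2(p-3)}\Big).$$
Here we used $Ee^{x\theta_1}\le e^{x^2/(2d)}$ for $\theta$ uniform on the unit sphere of $\mathbb R^d$. As $Q^2t^2=O_P(n)$ and $p/n\to\infty$, this moment tends to one in probability.

The mixture of the laws $\bar\Theta^u$ is thus within total variation $o(1)$ of the law under $\Theta^0$. In particular, $\mathcal R$ has probability at most $\alpha/2+o(1)$ under $\Theta^0$.

*The best test of $\Theta^0$ against $\Theta$.* The controls have the same law under both. By the Neyman–Pearson lemma, the best test rejects for small values of $\sum_i(m^Tx_i)^2$. The variance of $m^Tx$ is $\sigma=2(1+\rho)$ under $\Theta$ and $\sigma/(1-t\sigma)$ under $\Theta^0$. Therefore, under $\Theta$,
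$$P(\mathcal R)\le P\Big(\chi_n^2\le\frac{n-z_{\alpha/2}\sqrt{2n}+o(\sqrt n)}{1-t\sigma}\Big)=\Phi\big(t\sigma\sqrt{n/2}-z_{\alpha/2}\big)+o(1).$$
Since $t\sigma\sqrt{n/2}=h/(\sqrt2\,\nu(1+\rho))$, this is the stated bound. Reversing the sign of node $b$ in both groups gives the bound for upper limits. $\square$
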